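# Sharp Local Rates of Multipliers Methods for Pointwise State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the local rate of convergence, in function space, of two multipliers methods that penalize the state equation and keep the state bounds in the subproblem: Vicente's method and the classical augmented Lagrangian method. The problems may be nonconvex. We assume second-order sufficiency, nondegeneracy, exact subproblem solutions, and a small fixed penalty parameter. The rate is governed by finitely many quadratic contact points, at which the multiplier has atoms and the linearized states are Lipschitz. If the penalty measures the state in $H^s$, with $s\ge (d+1)/2$ in dimension $d$, then the linear estimate known in finite dimensions holds if and only if $s>d/2+1$.

For a semilinear elliptic equation with the $L^2$ penalty, the multipliers converge linearly when $d=1$. When $d=2$, the error is $\exp(-\Theta(\sqrt k))$ for generic starting multipliers in $L^2$, provided the contact set is finite and the control bounds are inactive. When $d=3$, it is $\Theta(k^{-1/2})$ for every starting multiplier in $L^2$. An $H^1$ penalty restores the linear rate if the data have this regularity near the contact points.

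**Keywords.** Optimal control, state constraints, multipliers method, augmented Lagrangian, rate of convergence, mesh dependence.

**AMS subject classifications.** 49M37, 49M41, 65K10, 90C34

## 1 Introduction

We are concerned with the optimal control problem

$$\begin{aligned}\text{minimize}\quad & f(y,u)\\ \text{subject to}\quad & c(y,u)=0,\\ & y\ge 0 \text{ on } K,\quad u\in U_{ad},\end{aligned}\tag{1}$$

in the variables $x=(y,u)$. The state $y$ is a function, $K\subset\mathbb R^d$ is compact, and the partial derivative $c_y$ is invertible. The multiplier $z^*$ of the state bound is a measure. The state often touches its bound at isolated points, for instance when there are finitely many controls [16], and $z^*$ then contains Dirac masses.

For the finite-dimensional version of (1), Vicente [19] proposed a method that minimizes a Fletcher-type penalty function within the bounds and updates the multipliers of the state bounds. He proved the estimate

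$$\|z_{k+1}-z^*\|\le\kappa\mu\,\|z_k-z^*\|,\tag{2}$$

where $\mu$ is the penalty parameter. He observed that the constant involves the condition number of $c_y$, and he left open the number of outer iterations and the identification of active constraints. For a differential equation this condition number blows up under mesh refinement. One must therefore ask what rate the control problem itself admits. The same question arises for the classical method with bounds kept in the subproblem [3, 6].

In finite dimensions, second-order sufficiency alone gives the augmented Lagrangian method a linear rate (Fernández and Solodov [7]). In infinite dimensions, Ito and Kunisch [9] and Kanzow and Steck [10] obtain linear rates under additional regularity, such as surjectivity or the strict Robinson condition. Bergounioux [1] and Bergounioux and Kunisch [2] proved convergence of augmented Lagrangian methods for linear elliptic problems with state bounds. Karl and Wachsmuth [12] and Karl, Neitzel, and Wachsmuth [11] penalize the state bound in $L^2$, and the penalty weight then stays bounded only in exceptional cases. For convex problems over measures, Chizat [5] found dimension-dependent polynomial rates for gradient methods whose starting point is at infinite distance from the solution. Valkonen [18] uses kernel norms as proximal terms for such problems. To our knowledge, the exact rate of a multipliers method at an isolated contact point has not been determined.

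We show that this rate depends only on $s-d/2$, where $s$ is the Sobolev order in which the penalty measures the state. We assume $s\ge(d+1)/2$, second-order sufficiency, and nondegeneracy. Contact may be arbitrary where the control has full command of the state, and elsewhere it must be quadratic and occur at finitely many points. The lower bounds require at least one such point, with positive masses and Lipschitz linearized states at these points. For semilinear elliptic equations the multiplier error then behaves as follows, for small fixed $\mu$ and large $k$.

| dimension | $L^2$ penalty | $H^1$ penalty ($H^1$ data) |
|---|---|---|
| $d=1$ | linear | linear |
| $d=2$ | $\exp(-\Theta(\sqrt{k/\mu}))$ | linear |
| $d=3$ | $\Theta(\sqrt{\mu/k})$ | linear |

The upper bounds hold for all starting multipliers in a given bounded set. For $d=3$ the lower bound holds for each of them that lies in $L^2$. For $d=2$ it holds on an open set of starting multipliers accumulating at $z^*$. If the contact set is finite and the control bounds are inactive, it also holds for each start in an open dense subset of $L^2$, once $\mu$ is small enough for that start.

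Section 2 describes the methods and the assumptions, and Section 3 analyzes one iteration. Upper bounds are proved in Section 4 and their sharpness in Section 5. Section 6 treats elliptic equations and gives a lower bound of order $\mu/h$ for identifying the active set on a three-dimensional mesh of size $h$. Section 7 lists what remains open.

## 2 The penalty function and the multipliers method

Let $Y$, $U$, and $W$ be real Hilbert spaces, with $c$ taking values in $W$. We identify $W$ with its dual, write $Y'$ for the dual of $Y$, and denote adjoints by $\top$. Let $x^*=(y^*,u^*)$ be a feasible point. Set

$$\ell(x,\lambda)=f(x)+(\lambda,c(x))_W,\qquad \lambda(x,z)=c_y(x)^{-\top}(z-f_y(x)),$$

so that $\ell_y(x,\lambda(x,z))=z$ for $z\in Y'$. The penalty function is

$$P(x;z,\mu)=\ell(x,\lambda)+\frac1{2\mu}\|c(x)\|^2,\qquad \lambda=\begin{cases}\lambda(x,z)&\text{in variant V},\\ \lambda(x^*,z)&\text{in variant C}.\end{cases}$$

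As in [19, Theorem 5.1], the penalized problem is localized to a small ball:

$$\text{minimize } P(x;z,\mu)\quad\text{subject to}\quad y\ge0\text{ on }K,\quad u\in U_{ad},\quad \|x-x^*\|\le\epsilon .\tag{3}$$

**Algorithm 2.1**

1. Choose $z_0\in Y'$.
2. For $k=0,1,2,\ldots$ do

   2.1 Let $x_{k+1}$ be any solution of (3) with $z=z_k$ and $\mu=\mu_k$.

   2.2 With $c$ and $c_y$ evaluated at $x_{k+1}$, and $\ell_{yy}$ at $(x_{k+1},\lambda(x_{k+1},z_k))$, set

$$z_{k+1}=\begin{cases}z_k-\ell_{yy}c_y^{-1}c+\mu_k^{-1}c_y^\top c&\text{in variant V},\\ z_k+\mu_k^{-1}c_y(x^*)^\top c&\text{in variant C}.\end{cases}\tag{4}$$

Variant V is Vicente's method. Variant C is the classical iteration $\lambda_{k+1}=\lambda_k+c/\mu_k$, written in the variable $z_k=\ell_y(x^*,\lambda_k)$ for the purpose of analysis. All results below apply to both variants.

**Assumptions 2.1** *The set $U_{ad}$ is closed and convex. Restriction to $K$ is a bounded map from $Y$ to $C(K)$ with dense range. The functions $f$ and $c$ are of class $C^3$ near $x^*$, and $c_y(x^*):Y\to W$ is an isomorphism. All the functions $P(\cdot;z,\mu)$ are weakly sequentially lower semicontinuous on a fixed closed ball around $x^*$.*

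In particular $Y$ contains a function that is at least $1$ on $K$. Hence a functional $\nu\in Y'$ that is nonnegative on nonnegative functions is a measure on $K$, with mass at most a constant times $\|\nu\|$.

Let $S(u)$ be the local solution of $c(S(u),u)=0$, and put $T=S'(u^*)$ and $F(u)=f(S(u),u)$. The contact set is $\mathcal A=\{t\in K:y^*(t)=0\}$.

**Assumptions 2.2** *There is a measure $z^*\ge0$ supported in $\mathcal A$ such that $\mathcal L(u)=F(u)-\langle z^*,S(u)\rangle$ satisfies $\mathcal L'(u^*)\xi\ge0$ for all $\xi\in U_{ad}-u^*$. For some $\sigma>0$, the form $Q=\mathcal L''(u^*)$ satisfies $Q(\xi,\xi)\ge\sigma\|\xi\|^2$ whenever*

$$\xi\in U_{ad}-u^*,\qquad F'(u^*)\xi\le\sigma\|\xi\|,\qquad T\xi\ge-\sigma\|\xi\|\ \text{ on }\mathcal A .$$

We fix an arbitrary $R_0>0$ and consider starting multipliers with $\|z_0-z^*\|\le R_0$. The letter $\kappa$, and the constants implied by $\lesssim$, $\asymp$, and $\mathcal O$, depend only on the problem and on $R_0$. We first take $\epsilon$ small. We then take $\mu\le\bar\mu$, where $\bar\mu\le 1$ is reduced finitely many times below.

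**Assumptions 2.3** *There are $m\ge0$ closed balls $B_i$, with centers $t_i$ and radius at most $1$, whose doubles $2B_i$ are disjoint subsets of $K$. There is also a relatively open set $N\subset K$, possibly empty and disjoint from the $2B_i$. They have the following properties.*

*(a) $\mathcal A\subset N\cup\{t_1,\ldots,t_m\}$, and $y^*(t)\asymp|t-t_i|^2$ on $2B_i$.*

*(b) For some $s\ge(d+1)/2$, the space $Y$ is $H^s$ near the $t_i$. That is, each smooth $\varphi$ supported in the interior of $2B_i$ belongs to $Y$, with $\|\varphi\|\lesssim\|\varphi\|_{H^s}$, and multiplication by $\varphi$ is bounded from $Y$ to $H^s(\mathbb R^d)$.*

*(c) There is a subspace $U_0\subset U$ such that $u^*+\xi\in U_{ad}$ for all $\xi\in U_0$ of small norm. For each $\varphi\in Y$ there is $\xi\in U_0$ with $\|\xi\|\lesssim\|\varphi\|$ and $T\xi=\varphi$ on $N\cup\{t_1,\ldots,t_m\}$.*

When $N$ is empty, (c) is linear independence of the active gradients. The restriction in (b) admits every integer $s$ for which $H^s$ embeds in the continuous functions.

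Put $\theta=s-d/2$, with $\theta=\infty$ if $m=0$, and define

$$\omega(r)=\begin{cases}r&\text{if }\theta>1,\\ r\sqrt{\log(2+1/r)}&\text{if }\theta=1,\\ r^\theta&\text{if }\theta<1.\end{cases}$$

The function $\omega$ is increasing, $\omega(r)/r$ is nonincreasing, and $r\lesssim\omega(r)\lesssim\sqrt r$ for $r\le1$. We show in the Appendix that

$$\|\delta_t-\delta_{t_i}\|\asymp\omega(|t-t_i|),\qquad t\in B_i.\tag{5}$$

Finally, let $\lambda^*=\lambda(x^*,z^*)$. Define $M:Y\to Y'$ by $M=c_y^\top c_y-\mu\ell_{yy}$ in variant V and by $M=c_y^\top c_y$ in variant C, evaluated at $(x^*,\lambda^*)$. The inner product $(z,z')_M=\langle z,M^{-1}z'\rangle$ gives a norm on $Y'$ that is equivalent to the original one, uniformly in $\mu\le\bar\mu$.

## 3 Properties of the penalized problem

In this section Assumptions 2.1–2.3 hold and $\|z-z^*\|\le R_0$. For a solution $x$ of (3), let $z^+$ be the update (4), and write

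$$\xi=u-u^*,\qquad v=y-S(u),\qquad \rho=\|x-x^*\|\asymp\|\xi\|+\|v\|,$$

$$\nu=P_y(x;z,\mu),\qquad g=P_u(x;z,\mu),\qquad e=\|z-z^*\|_M,\qquad e^+=\|z^+-z^*\|_M .$$

**Lemma 3.1** *Problem (3) has a solution, and every solution satisfies*

$$\|v\|\lesssim\mu e,\qquad\rho\lesssim\sqrt\mu,\qquad Q(\xi,\xi)\ge\sigma\|\xi\|^2-\kappa\|v\|^2.\tag{6}$$

*The functional $\nu$ is a nonnegative measure supported in $\{y=0\}\subset N\cup\bigcup_iB_i$, and $\langle g,u'-u\rangle\ge0$ for all $u'\in U_{ad}$. Moreover,*

$$\nu=z^++\mathcal O(\rho),\tag{7}$$

$$g=\mathcal L'(u)-S'(u)^\top(\nu-z^*)+\mathcal O(\|v\|),\tag{8}$$

$$v=\mu M^{-1}(z^+-z)+\mathcal O\big((\rho+\mu e)\|v\|\big).\tag{9}$$

*In particular, $\|c(x)\|\asymp\|v\|\asymp\mu\|z^+-z\|$ and $\|z^+-z\|\lesssim e$.*

**Proof:** Existence follows from weak compactness. We have $c(x)=c_y(x)v+\mathcal O(\|v\|^2)$, so $\|c(x)\|\asymp\|v\|$. Since $\ell_y(x,\lambda)=z+\mathcal O(\rho)$, we also have $\ell(x,\lambda)=F(u)+\langle z,v\rangle+\mathcal O(\rho\|v\|)$. Comparing $x$ with $x^*$ gives

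$$F(u)-F(u^*)+\langle z,v\rangle+\frac1{2\mu}\|c(x)\|^2\le\kappa\rho\|v\|.\tag{10}$$

Thus $F'(u^*)\xi\le\kappa(\|v\|+\|\xi\|^2)$. From $y\ge0$ we get $T\xi\ge-\kappa(\|v\|+\|\xi\|^2)$ on $\mathcal A$. For small $\epsilon$, either $\xi$ satisfies the conditions in Assumptions 2.2 or $\|\xi\|\lesssim\|v\|$. In both cases the last inequality of (6) holds. Next,

$$F(u)-F(u^*)+\langle z^*,v\rangle=\mathcal L(u)-\mathcal L(u^*)+\langle z^*,y\rangle\ge\tfrac12Q(\xi,\xi)-\kappa\|\xi\|^3 .$$

We insert this in (10) and absorb the terms $\|\xi\|^3$, $\|v\|^2$, and $\rho\|v\|$. The result is $\|\xi\|^2+\|v\|^2/\mu\lesssim e\|v\|$, which proves (6).

For small $\bar\mu$ the ball constraint is therefore inactive, and $y>0$ on $K\setminus(N\cup\bigcup_iB_i)$. The assertions on $\nu$ and $g$ are the first-order conditions for (3).

Put $\lambda^+=\lambda+c(x)/\mu$, which is bounded. Differentiation gives

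$$\nabla P=\nabla_x\ell(x,\lambda^+)-\ell_{xy}(x,\lambda)c_y^{-1}c,\tag{11}$$

where the last term is absent in variant C. Hence $\nu=z^+$ in variant V, while $\nu-z^+=\ell_y(x,\lambda^+)-\ell_y(x^*,\lambda^+)$ in variant C. This proves (7).

By (11), $\nabla P=\nabla_x\ell((S(u),u),\lambda^+)+\mathcal O(\|v\|)$. At $(S(u),u)$ the identity $\ell_u+S'(u)^\top\ell_y=F'(u)$ holds for every multiplier, and (8) follows. Finally, (9) follows from (4), because $c_y(x)=c_y(x^*)+\mathcal O(\rho)$ and $\ell_{yy}(x,\lambda)=\ell_{yy}(x^*,\lambda^*)+\mathcal O(\rho+e)$. $\square$

We measure the quality of the step by

$$E=\rho^2+\langle\nu,y^*\rangle-\langle g,\xi\rangle .$$

The three terms are nonnegative. Since $\langle\nu,y^*\rangle=\langle\nu,y^*-y\rangle$, we have $E\lesssim\rho\lesssim\sqrt\mu$.

**Lemma 3.2** *We have $e^++\|\nu-z^*\|\lesssim\omega(\sqrt E)$. In particular, $(e^+)^4\lesssim E$.*

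**Proof:** Let $\xi_0\in U_0$ have a fixed small norm. Then $\mathcal L'(u^*)\xi_0=0$, and the choices $u'=u^*\pm\xi_0$ give $|\langle g,\xi_0\rangle|\le-\langle g,\xi\rangle\le E$. By (8) and homogeneity,

$$|\langle\nu-z^*,T\xi_0\rangle|\lesssim\sqrt E\,\|\xi_0\|\qquad\text{for all }\xi_0\in U_0.\tag{12}$$

For $r,R>0$ we have $\omega(r)\le\omega(R)(1+r/R)$. Assumption 2.3(a), the Cauchy–Schwarz inequality, and the choice $R=\sqrt E$ give

$$\int_{B_i}|t-t_i|^2d\nu\lesssim E,\qquad\int_{B_i}|t-t_i|\,d\nu\lesssim\sqrt E,\qquad\int_{B_i}\omega(|t-t_i|)\,d\nu\lesssim\omega(\sqrt E).\tag{13}$$

By Assumption 2.3(c), every $\varphi$ in the unit ball of $Y$ can be written as

$$\varphi=T\xi_0+\psi,\qquad\xi_0\in U_0,\qquad\|\xi_0\|+\|\psi\|\lesssim1,\qquad\psi=0\text{ on }N\cup\{t_1,\ldots,t_m\}.\tag{14}$$

Then $\langle z^*,\psi\rangle=0$, and $|\langle\nu,\psi\rangle|\lesssim\omega(\sqrt E)$ by (5) and (13). The result follows from (12) and (7). $\square$

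Thus $e^+$ is uniformly small when $\bar\mu$ is small. The iterates stay in the ball of radius $R_0$ for any choice of the $\mu_k\le\bar\mu$.

The next inequality is a nonconvex counterpart of the proximal interpretation of multipliers methods [17]. Related energy estimates appear in [9]. Upper bounds will come from comparing with $z^*$, and lower bounds from comparing with other measures.

**Theorem 3.1** *Let $\zeta\ge0$ be a measure on $K$ with $\|\zeta-z^*\|_M\le1$, and put*

$$\mathcal E(\zeta)=\langle\zeta,y^*\rangle+\|T^\top(\zeta-z^*)\|^2+\|\zeta-z^*\|^4 .$$

*Then*

$$\mu\,(z^+-\zeta,z^+-z)_M+\kappa^{-1}E\le\kappa\,\mathcal E(\zeta)+\kappa\mu^2\|z^+-z\|_M^2 .\tag{15}$$

*Consequently,*

$$\|z^+-\zeta\|_M^2+\frac{E}{\kappa\mu}\le\|z-\zeta\|_M^2+\frac\kappa\mu\,\mathcal E(\zeta),\tag{16}$$

$$E\lesssim\mu e\,(e^++\mu e).\tag{17}$$

**Proof:** The relations $\langle\nu,y\rangle=0\le\langle\zeta,y\rangle$ imply

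$$\langle\nu-\zeta,v\rangle+\langle\nu,y^*\rangle+\langle\nu-z^*,S(u)-y^*\rangle\le\langle\zeta,y^*\rangle+\langle\zeta-z^*,S(u)-y^*\rangle .$$

By Taylor's formula and Young's inequality, the right-hand side is at most

$$\langle\zeta,y^*\rangle+\|T^\top(\zeta-z^*)\|\,\|\xi\|+\kappa\|\zeta-z^*\|\,\|\xi\|^2\le\kappa\,\mathcal E(\zeta)+\tfrac\sigma4\|\xi\|^2 .$$

For the third term on the left, use $S(u)-y^*=S'(u)\xi+\mathcal O(\|\xi\|^2)$, then (8), and then $\mathcal L'(u)\xi\ge Q(\xi,\xi)-\kappa\|\xi\|^3$. Since $\|\nu-z^*\|$ and $\|\xi\|$ are small, (6) yields

$$\langle\nu-z^*,S(u)-y^*\rangle\ge\tfrac\sigma2\|\xi\|^2-\langle g,\xi\rangle-\kappa\rho\|v\| .$$

For the first term, (7) and (9) give

$$\langle\nu-\zeta,v\rangle=\mu(z^+-\zeta,z^+-z)_M+\mathcal O\big(\rho\|v\|+\mu e\|z^+-\zeta\|\,\|v\|\big).$$

Now $\mu e\le\mu e^++\kappa\|v\|$ and $(e^+)^4\lesssim E$. Therefore

$$\mu e\|z^+-\zeta\|\,\|v\|\lesssim\|v\|^2+\mu^2(e^+)^2\|z^+-\zeta\|^2\lesssim\|v\|^2+\mu^2\big(E+\mathcal E(\zeta)\big).$$

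The terms in $\rho\|v\|$ are bounded by $\frac\sigma8\|\xi\|^2+\kappa\|v\|^2$. Collecting these estimates and using $\|v\|\asymp\mu\|z^+-z\|_M$, we obtain (15) for small $\bar\mu$.

Inequality (16) follows from the identity

$$2(z^+-\zeta,z^+-z)_M=\|z^+-\zeta\|_M^2-\|z-\zeta\|_M^2+\|z^+-z\|_M^2 .$$

Inequality (17) is (15) with $\zeta=z^*$, combined with $\|z^+-z\|\lesssim e$. $\square$

## 4 Local convergence of the multipliers method

From now on $\mu_k=\mu\le\bar\mu$, unless stated otherwise. We write $e_k=\|z_k-z^*\|_M$, and $E_k$ for the value of $E$ in the step that produces $(x_k,z_k)$.

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold and let $\|z_0-z^*\|\le R_0$. Then $e_k$ decreases to zero, and*

$$\sum_{j>k}\|x_j-x^*\|^2\lesssim\mu e_k^2 .$$

*Moreover, with $k_0$ independent of $z_0$ but possibly depending on $\mu$:*

*(a) if $\theta>1$, then $e_{k+1}+\|x_{k+1}-x^*\|\le\kappa\mu e_k$ for all $k$;*

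*(b) if $\theta=1$, then $e_k\le\exp(-\kappa^{-1}\sqrt{k/\mu})$ for $k\ge k_0$;*

*(c) if $\theta<1$, then $e_k\le\kappa\,(\mu/k)^{\theta/(2-2\theta)}$ for $k\ge k_0$.*

**Proof:** With $\zeta=z^*$, inequality (16) reads $e_{k+1}^2+E_{k+1}/(\kappa\mu)\le e_k^2$. This gives the monotonicity and the sum. It also gives $E_k\to0$, so $e_k\to0$ by Lemma 3.2. From (17) we see that

$$e_{k+1}\lesssim\sqrt{E_{k+1}}\quad\Longrightarrow\quad e_{k+1}+\sqrt{E_{k+1}}\lesssim\mu e_k .\tag{18}$$

Together with Lemma 3.2, this proves (a).

Let $\theta\le1$. We may assume that $0<e_k\le1/2$ for $k\ge1$. If $\theta<1$, put $\gamma_k=e_k^{-2p}$ with $p=1/\theta-1$. If $\theta=1$, put $\gamma_k=\log e_k^{-2}$. Lemma 3.2 gives $E_k\gtrsim e_k^2/\gamma_k$; for $\theta=1$ we use $E_k\gtrsim e_k^4$ inside the logarithm. Hence

$$(1+\eta_k)\,e_{k+1}^2\le e_k^2,\qquad\eta_k=\frac1{\kappa\mu\gamma_{k+1}} .$$

While $\eta_k>1$, the squared error is at least halved at each step. So $\eta_k\le1$ from some index $k_1(\mu)$ on. For $k\geq k_1$,

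$$\gamma_{k+1}-\gamma_k\ge\gamma_{k+1}\big(1-(1+\eta_k)^{-p}\big)\gtrsim1/\mu\qquad\text{if }\theta<1,$$

$$\gamma_{k+1}^2-\gamma_k^2\ge\gamma_{k+1}\log(1+\eta_k)\gtrsim1/\mu\qquad\text{if }\theta=1 .$$

Summation proves (b) and (c) with $k_0=2k_1$. $\square$

## 5 Sharpness of the rates

The slow part of the iteration is the motion of the Dirac masses toward their correct positions.

**Assumptions 5.1** *We have $m\ge1$. For each $i$, the mass $\alpha_i=z^*(\{t_i\})$ is positive, and $T$ is bounded from $U$ to the Lipschitz functions on $B_i$.*

For small $b=(b_1,\ldots,b_m)\in(\mathbb R^d)^m$ define

$$\zeta_b=z^*+\sum_i\alpha_i(\delta_{t_i+b_i}-\delta_{t_i}),\qquad n(b)=\|\zeta_b-z^*\|_M .$$

Then $\zeta_b\ge0$, $n(b)\asymp\omega(|b|)$, and $\mathcal E(\zeta_b)\lesssim|b|^2$. Summing (16), we find

$$\|z_{k+j}-\zeta_b\|_M^2+\frac1{\kappa\mu}\sum_{i=1}^jE_{k+i}\le\|z_k-\zeta_b\|_M^2+\frac{\kappa j}\mu|b|^2 .\tag{19}$$

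**Theorem 5.1** *Let Assumptions 2.1–2.3 and 5.1 hold, with $\theta\le1$. For every fixed $k$ and $\mu\le\bar\mu$,*

$$\limsup_{z_0\to z^*}\ e_k/e_0=1 .$$

*If $\theta<1$, then for every $k\ge1$ there is a starting multiplier with $e_k\gtrsim(\mu/k)^{\theta/(2-2\theta)}$.*

**Proof:** Take $z_0=\zeta_b$. By (19), $e_k\ge n(b)-\kappa|b|\sqrt{k/\mu}$. The first assertion follows because $|b|=o(n(b))$ and $e_k\le e_0$. For the second, choose $|b|^{1-\theta}$ to be a small constant multiple of $\sqrt{\mu/k}$. $\square$

Under these assumptions, Theorems 4.1 and 5.1 show that (2) holds near $z^*$ for all small $\mu$ if and only if $s>d/2+1$.

In the critical case $\theta=1$ we can classify all sequences. The reason is that every iterate is close to some $\zeta_b$, without the logarithmic loss of Lemma 3.2.

**Lemma 5.1** *Let Assumptions 2.1–2.3 and 5.1 hold, with $\theta=1$. In the notation of Section 3, let $t_i+b_i$ be the barycenter of $\nu|_{B_i}$. Then $|b|+\|z^+-\zeta_b\|\lesssim\sqrt E$.*

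**Proof:** Testing $\nu-z^*$ with a cutoff function shows that $\beta_i=\nu(B_i)$ equals $\alpha_i+\mathcal O(\omega(\sqrt E))$. So $\beta_i\ge\alpha_i/2$. By (13), $|b|\lesssim\sqrt E$, and the variance of $\nu|_{B_i}/\beta_i$ is $\mathcal O(E)$.

Decompose $\varphi$ as in (14). By (12) and Assumptions 5.1, $\langle\nu-\zeta_b,T\xi_0\rangle=\mathcal O(\sqrt E)$. Also,

$$\langle\nu-\zeta_b,\psi\rangle=\sum_i\langle\nu|_{B_i}-\beta_i\delta_{t_i+b_i},\psi\rangle+\sum_i(\beta_i-\alpha_i)\,\psi(t_i+b_i).$$

The first sum is $\mathcal O(\sqrt E)$ by estimate (27) of the Appendix. The second is $\mathcal O(\omega(\sqrt E)^2)=\mathcal O(\sqrt E)$. We conclude with (7). $\square$

We say that $z$ is *trapped* by $b\ne0$ if $\|z-\zeta_b\|_M<n(b)/4$. In that case $\frac34n(b)<\|z-z^*\|_M<\frac54n(b)$.

**Theorem 5.2** *Let Assumptions 2.1–2.3 and 5.1 hold, with $\theta=1$. Every sequence generated by Algorithm 2.1 satisfies, for all large $k$, one of the two relations*

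$$e_{k+1}\le\kappa\mu e_k,\tag{20}$$

$$\log(1/e_k)\asymp\sqrt{k/\mu}.\tag{21}$$

*There is a constant $\kappa_0$ such that (21) holds whenever some iterate belongs to*

$$\mathcal V=\{z:\ z\text{ is trapped and }\|z-z^*\|_M<\exp(-\kappa_0/\mu)\}.$$

*The set $\mathcal V$ is open and has $z^*$ in its closure.*

**Proof:** The last assertion is clear, since $\zeta_b\in\mathcal V$ for small $b\neq0$.

Let $z_k\in\mathcal V$ be trapped by $b$. Put $n=n(b)$ and $L=\log(1/n)$. Then $L\ge\kappa_0/(2\mu)$ and $|b|^2\asymp n^2/L$. The right-hand side of (19) is at most

$$n^2\Big(\frac1{16}+\frac{\kappa_1j}{\mu L}\Big)$$

for a constant $\kappa_1$. Choose $\kappa_0=64\kappa_1$ and $J=\lfloor\mu L/(32\kappa_1)\rfloor$, so that $J\ge1$ and $J\asymp\mu L$. For $j\le2J$ the bound is at most $n^2/8$. It follows that

$$e_{k+j}>5n/8\qquad\text{for }0\le j\le2J,$$

and that $E_{k'}\lesssim n^2/L$ for some $k'\in(k+J,k+2J]$.

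Since $L$ is large for small $\bar\mu$, Lemma 5.1 provides $b'$ with $\|z_{k'}-\zeta_{b'}\|_M<n/8$. Then $n(b')>n/2$, so $z_{k'}$ is trapped by $b'$. As $e_{k'}\le e_k$, we have $z_{k'}\in\mathcal V$.

Repeating the argument gives indices $k_1<k_2<\cdots$ and numbers $L_i\ge1$ such that

$$L_{i+1}\le L_i+\log2,\qquad k_{i+1}-k_i\gtrsim\mu L_i,\qquad e_k\ge\tfrac12\exp(-L_i)\ \text{ for }k_i\le k\le k_{i+1}.$$

Thus $L_{i+1}^2-L_i^2\le2L_i\lesssim(k_{i+1}-k_i)/\mu$. Summation gives $\log(1/e_k)\le L_1+\log2+\kappa\sqrt{k/\mu}$. With Theorem 4.1(b), this proves (21).

Suppose now that no iterate lies in $\mathcal V$. Then $z_k$ is not trapped for large $k$. With $b$ from Lemma 5.1, we get $n(b)\le4\|z_k-\zeta_b\|_M$ and hence $e_k\le5\|z_k-\zeta_b\|_M\lesssim\sqrt{E_k}$. Now (20) follows from (18). $\square$

Slow convergence is also visible in the primal variables. Lemma 3.1 gives $\sum_{j>k}\|c(x_j)\|\gtrsim\mu e_k$. Hence neither the residuals nor the iterates $x_k$ converge r-linearly unless the multipliers do.

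## 6 Elliptic control problems

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain. We take $K=\bar\Omega$, $2B_i\subset\Omega$, and

$$f(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac12\|u-u_d\|^2,\qquad c(y,u)=-\Delta y+\phi(y)-Gu-q,\tag{22}$$

where $\phi\in C^\infty(\mathbb R)$ and $\phi'>0$. The *$L^2$ penalty* is the choice $W=L^2(\Omega)$. The *$H^1$ penalty* is the choice $W=\{w\in L^2(\Omega):\nabla w\in L^2(\Omega_1)\}$, where $\Omega_1\subset\Omega$ is open and contains the $2B_i$. In both cases

$$Y=\{y\in H^2(\Omega):\ \partial_ny=0,\ \Delta y\in W\},$$

with the graph norm. Throughout this section we assume that $q\in W$, that $G:U\to W$ is bounded and linear, and that $q\in L^\infty(2B_i)$ and $\|G\xi\|_{L^\infty(2B_i)}\lesssim\|\xi\|$ for each $i$.

Assumptions 2.1 then hold for any closed convex $U_{ad}$. Indeed, $y\mapsto\phi(y)$ is smooth on $H^{7/4}(\Omega)\subset W$, and $c_y$ is an isomorphism by elliptic regularity. The embedding $Y\subset H^{7/4}(\Omega)$ is compact. So, along weakly convergent sequences, $c$ converges weakly and $\lambda(\cdot,z)$ strongly, which gives the semicontinuity of $P$. Interior regularity gives Assumption 2.3(b), with $s=2$ and $s=3$ respectively. It also shows that $T$ is bounded into $C^{1,1/2}(B_i)$.

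For distributed control with $U_{ad}=L^2(\Omega_c)$, $\bar N\subset\Omega_c$, and $t_i\notin\bar\Omega_c$, Assumption 2.3(c) reduces to the surjectivity of $\xi\mapsto(T\xi(t_i))_i$. One corrects a control $\xi$ matching $\varphi$ at the $t_i$ by $c_y(\chi(\varphi-T\xi))$, where $\chi\in C_c^\infty(\Omega_c)$ equals $1$ on $N$.

A simple example satisfies all our assumptions. Let $y^*$ be smooth, with $\partial_ny^*=0$, and positive except for one nondegenerate interior zero $t_1$. Take $U_{ad}=\mathbb R$, $Gu\equiv u$, $\phi(y)=y$, $q=-\Delta y^*+y^*$, $y_d=y^*$, and $u_d=-1$. Then $u^*=0$ and $z^*=\delta_{t_1}$.

**Corollary 6.1** *Let (22) satisfy Assumptions 2.2–2.3. The linear estimate of Theorem 4.1(a) holds for the $H^1$ penalty. It holds for the $L^2$ penalty if $d=1$ or $m=0$.*

**Proof:** In each of these cases $\theta>1$. $\square$

For the $L^2$ penalty in three dimensions we have $\theta=1/2$. The worst case of Theorem 5.1 then occurs from every start in $L^2$. The proof adapts the potential-theoretic argument used by Frehse [8] and by Caffarelli and Friedman [4] to bound the Laplacian in the biharmonic obstacle problem. We need the Maria–Frostman principle [13, Theorem 1.10]: if the Newtonian potential of a compactly supported nonnegative measure is at most $a$ on its support, then it is at most $a$ everywhere.

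**Theorem 6.1** *Let $d=3$, and let (22) with the $L^2$ penalty satisfy Assumptions 2.2–2.3 and 5.1. For every $z_0\in L^2(\Omega)$ with $\|z_0-z^*\|\le R_0$, and every sequence $\mu_j\in(0,\bar\mu]$,*

$$\|z_k-z^*\|\gtrsim\Big(\|z_0\|_{L^2}+\sum_{j<k}\frac1{\mu_j}\Big)^{-1/2},\qquad k\ge1.\tag{23}$$

*For fixed $\mu$ we therefore have $\|z_k-z^*\|\asymp\sqrt{\mu/k}$ for all large $k$.*

**Proof:** Let $\nu_k$ be the measure of Lemma 3.1 associated with $x_k$, let $\nu_0=0$, and write $c_k=c(x_k)$. Here $c_y=-\Delta+\phi'(y)$ and $\ell_{yy}=1+\lambda\phi''(y)$. The functions $\lambda$, $\lambda^+$, and $c_{k+1}/\mu_k$ are bounded in $L^2$, and $Y\subset L^\infty$.

By (11), $\nu_k-z_k$ is bounded in $L^2$ for $k\ge1$. By (4), in the sense of distributions in $\Omega$,

$$\nu_{k+1}-\nu_k=-\Delta c_{k+1}/\mu_k+r_k,$$

where $\|r_0\|_{L^2}\lesssim1+\|z_0\|_{L^2}$ and $\|r_k\|_{L^2}\lesssim1$ for $k\ge1$. Define

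$$p_k(t)=\int_{B_1}\frac{d\nu_k(t')}{4\pi|t-t'|},\qquad\bar p_k=\sup p_k .$$

The masses of the $\nu_k$ are bounded, and $\nu_k$ vanishes on $2B_1\setminus B_1$. So $w_k=p_{k+1}-p_k-c_{k+1}/\mu_k$ is bounded in $L^2(2B_1)$ and solves $-\Delta w_k=r_k$ in the interior of $2B_1$. Interior regularity gives $|w_k|\le a_k:=\kappa(1+\|r_k\|_{L^2})$ on $\frac32B_1$.

Suppose that $\bar p_k<\infty$, as is the case for $k=0$. By the definition of $c$, almost everywhere on $\frac32B_1$,

$$-\Delta y_{k+1}\ge c_{k+1}-\kappa\ge\mu_k(p_{k+1}-\bar p_k-a_k)-\kappa .$$

Assume that $p_{k+1}(t)>\bar p_k+a_k+\kappa/\mu_k$ at some $t\in B_1\cap\operatorname{supp}\nu_{k+1}$. Since $p_{k+1}$ is lower semicontinuous, $-\Delta y_{k+1}$ exceeds a positive constant near $t$. This is impossible, because $y_{k+1}\ge0$ and $y_{k+1}(t)=0$.

The Maria–Frostman principle now gives $\bar p_{k+1}\le\bar p_k+a_k+\kappa/\mu_k$. Hence $\bar p_k\lesssim\Sigma_k$, where $\Sigma_k\geq1$ is the expression in parentheses in (23).

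For a ball $B(t_1,R)\subset B_1$ we have $\nu_k(B(t_1,R))\le4\pi R\,\bar p_k$. Let $0\le\varphi_R\le1$ be a rescaled bump function supported in this ball, with $\varphi_R(t_1)=1$ and $\|\varphi_R\|_{H^2}\lesssim R^{-1/2}$. Then

$$\langle z^*-z_k,\varphi_R\rangle\ge\alpha_1-\kappa R\,\Sigma_k-\kappa R^{3/2}.$$

The right-hand side is at least $\alpha_1/2$ when $R$ is a small constant multiple of $1/\Sigma_k$. This proves (23). The upper bound for fixed $\mu$ is Theorem 4.1(c). $\square$

In finite dimensions, $\mu_k\to0$ gives superlinear convergence [19, Corollary 5.1]. Here (23) excludes superlinear convergence even if $\mu_k$ is divided by a fixed factor at every iteration.

In two dimensions we have $\theta=1$, and Theorem 5.2 applies. Alternative (20) does occur: in the example above on a disc, with radial $y^*$ and $z_0$, the iterates are radial and $b=0$ in Lemma 5.1. We now show that this behavior is exceptional.

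**Theorem 6.2** *Let $d=2$, and let (22) with the $L^2$ penalty satisfy Assumptions 2.2–2.3 and 5.1, with $N=\emptyset$ and $u^*$ in the interior of $U_{ad}$. There is an open dense set $\mathcal G\subset L^2(\Omega)$ with the following property. For each $z_0\in\mathcal G$ and each fixed $\mu$ below a threshold depending on $z_0$, relation (21) holds for all large $k$.*

**Proof:** Fix $z_0\in L^2$ and $R_0\ge\|z_0-z^*\|$. In this proof constants may depend on $z_0$, and $c_y$ is evaluated at $x^*$.

*Step 1: the set $\mathcal G$.* Put $\varphi=(c_y^\top c_y)^{-1}(z_0-z^*)$. Since $c_y^{-\top}z^*\in L^4$, we have $\varphi\in W^{2,4}\subset C^{1,1/2}$, and $\varphi$ is a continuous affine function of $z_0\in L^2$ in this norm. Let

$$\mathcal H=\begin{cases}\ell_{yy}(x^*,\lambda^*)-\ell_{yy}(x^*,\lambda(x^*,z_0))&\text{in variant V},\\ \ell_{yy}(x^*,\lambda^*)&\text{in variant C},\end{cases}$$

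and let $U_1=\{\xi':T\xi'(t_i)=0\text{ for all }i\}$. By Assumptions 2.2, $Q$ is coercive on $U_1$. With Assumption 2.3(c), this shows that the system

$$T\bar\xi(t_i)=\varphi(t_i)\ \text{ for all }i,\qquad Q(\bar\xi,\xi')=\langle\mathcal H\varphi,T\xi'\rangle\ \text{ for all }\xi'\in U_1\tag{24}$$

has a unique solution $\bar\xi$. The map $\Psi(z_0)=\nabla(T\bar\xi-\varphi)(t_1)$ is a continuous polynomial of degree at most two on $L^2$.

This polynomial is not identically zero. To see this, take $z_0=c_y^\top c_y\psi$ with $\psi\in C_c^\infty(\operatorname{int}B_1)$ and $\|\psi\|_{H^2}\le1$. Then $\bar\xi$ stays bounded, whereas $\nabla\psi(t_1)$ can be arbitrarily large. So $\mathcal G=\{\Psi\ne0\}$ is open and dense.

*Step 2: the first iterate is trapped.* We use the notation of Section 3 for the first iteration and let $\mu\to0$. Since $\varphi$ is Lipschitz, (12)–(14) give $\langle\nu-z^*,\varphi\rangle=\mathcal O(\sqrt E)$. By (15) with $\zeta=z^*$,

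$$E\lesssim\mu\,|(z_1-z^*,z_0-z^*)_M|+\mu^2\lesssim\mu\sqrt E+\mu^2 .$$

Thus $E\lesssim\mu^2$ and $e_1\lesssim\omega(\mu)$. By (9),

$$y=y^*+\mu w_\mu+\mathcal O(\mu\,\omega(\mu))\ \text{ in }Y,\qquad w_\mu=T\xi/\mu-\varphi,\tag{25}$$

and $w_\mu$ is bounded in $C^{1,1/2}(B_i)$.

Let $b$ be as in Lemma 5.1. We claim that $|b|\gtrsim\mu$ for small $\mu$ if $z_0\in\mathcal G$. Otherwise, along a sequence $\mu\to0$, we have $b=o(\mu)$, $\xi/\mu\rightharpoonup\hat\xi$, and $w_\mu\to w=T\hat\xi-\varphi$ in $C^1(B_i)$. Dividing $\int_{B_i}y\,d\nu=0$ by $\mu$ gives $w(t_i)=0$.

Next, $g=0$ and $\ell_{uy}=0$, while $v/\mu\to-\varphi$ and $\lambda^+\to\lambda^*$. Keeping the first-order term in $v$ in the derivation of (8) from (11), we find

$$0=Q(\xi,\cdot)-T^\top(\nu-z^*)-\mu T^\top\mathcal H\varphi+o(\mu).$$

For $\xi'\in U_1$, Taylor expansion of $T\xi'$ at the $t_i$ and (13) give $\langle\nu-z^*,T\xi'\rangle=\mathcal O(|b|+\mu^{3/2})=o(\mu)$. Hence $\hat\xi$ solves (24), and $\nabla w(t_1)=\Psi(z_0)$.

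Finally, for fixed $a\in\mathbb R^2$, relations (25), (13), and (5) give

$$0\le y(t_1+\mu a)-\frac1{\nu(B_1)}\int_{B_1}y\,d\nu\le\kappa\mu^2|a|^2+\mu\nabla w_\mu(t_1)\cdot(\mu a-b_1)+\mathcal O\big(\mu^{5/2}+\mu\,\omega(\mu)^2\big).$$

In the limit, $\kappa|a|^2+\nabla w(t_1)\cdot a\ge0$ for every $a$. So $\Psi(z_0)=0$, a contradiction.

The claim gives $n(b)\gtrsim\omega(\mu)$, while $\|z_1-\zeta_b\|\lesssim\mu$ by Lemma 5.1. For any fixed $\eta\in(0,1/4]$ and all small $\mu$, the multiplier $z=z_1$ therefore satisfies

$$\|z-\zeta_b\|_M<\eta\,n(b)\quad\text{for some }b\ne0.\tag{26}$$

*Step 3: property (26) persists until $\mathcal V$ is reached.* Let $z=z_k\notin\mathcal V$, $k\ge1$, satisfy (26). Put $n=n(b)$ and $L=\log(1/n)$. Since $n\le\frac43e_1\le\sqrt\mu$,

$$\tfrac12\log(1/\mu)\le L\le2\kappa_0/\mu .$$

Let $\tau=\tau_0\mu L$, with a constant $\tau_0\le1/(2\kappa_0)$ to be chosen. For small $\mu$ we have $\mu\le\tau\le1$. Hence $\log(1/\tau)\le2L$ and $n(\tau b)\lesssim\tau n$, with a constant independent of $\tau_0$.

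We compute the inner product of $\zeta_{\tau b}-z^*$ and $\zeta_b-z^*$ by means of

$$\Lambda_b(t)=\sum_i\frac{\alpha_i}{2\pi}\log\frac{|t-t_i|}{|t-t_i-b_i|}.$$

We have $-\Delta\Lambda_b=\zeta_b-z^*$. Both $\|\Lambda_b\|_{L^1(\Omega)}$ and $\|\partial_n\Lambda_b\|_{L^\infty(\partial\Omega)}$ are $\mathcal O(|b|)$. Green's formula then gives $c_y^{-\top}(\zeta_b-z^*)=\Lambda_b+\mathcal O(|b|)$ in $L^2$.

Let $D=\bigcup_iB(t_i,2|b|)$. By scaling, $\|\Lambda_b\|_{L^2(D)}\lesssim|b|$. Outside $D$, Taylor's formula gives $|\Lambda_{\tau b}-\tau\Lambda_b|\lesssim\tau|b|^2\sum_i|t-t_i|^{-2}$, a function whose $L^2$ norm there is $\mathcal O(\tau|b|)$. Thus $(\Lambda_{\tau b}-\tau\Lambda_b,\Lambda_b)_{L^2}=\mathcal O(\tau n|b|)$. Since $M=c_y^\top c_y+\mathcal O(\mu)$ and $|b|\asymp n/\sqrt L$,

$$(\zeta_{\tau b}-z^*,\zeta_b-z^*)_M=\tau n^2\big(1+\mathcal O(L^{-1/2}+\mu)\big).$$

For a small fixed $\eta$ and small $\mu$, it follows that $(\zeta_{\tau b}-z^*,z-z^*)_M\ge\tau n^2/2$. Therefore

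$$(z^+-\zeta_{\tau b},z^+-z)_M\ge\tfrac12\tau n^2-\kappa ne^+ .$$

We apply (15) with $\zeta=\zeta_{\tau b}$, for which $\mathcal E(\zeta)\lesssim\tau^2n^2/L$. This gives

$$\tfrac12\tau n^2\le\kappa ne^++\kappa\tau n^2\Big(\tau_0+\frac1{\tau_0L}\Big).$$

Choosing first $\tau_0$ and then $\mu$ small, we obtain $e^+\gtrsim\mu Ln$. By (17), $E\lesssim(e^+)^2/L$. Lemma 5.1 provides $b'$ with $\|z^+-\zeta_{b'}\|_M\lesssim e^+/\sqrt L$. So $z^+$ satisfies (26) for small $\mu$.

The smallness conditions on $\mu$ do not depend on $k$. The iterates thus remain trapped until they enter $\mathcal V$, which they must do because $e_k\to0$. Theorem 5.2 completes the proof. $\square$

We end with the discrete form of Theorem 6.1, which lies in the finite-dimensional setting of [19]. Let $A$ be the cell-centered seven-point discretization of $-\Delta+1$, with Neumann conditions, on a cubic mesh of size $h\le1$. It is symmetric, its off-diagonal entries are nonpositive, its row sums equal $1$, and its diagonal entries are at most $7h^{-2}$. Inner products carry the weight $h^3$, so the mass of a multiplier $z$ at node $i$ is $h^3z_i$.

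**Theorem 6.3** *Let $f=f(u)$ and $c=Ay-Gu-q$, with $\|Gu+q\|_\infty\le\Gamma$ on $U_{ad}$. Apply Algorithm 2.1 without the ball constraint, with $z_0=0$ and any $\mu_j>0$. Then the mass of $z_k$ at each node is at most $7\Gamma h\sum_{j<k}1/\mu_j$.*

**Proof:** The two variants coincide, and $z_{k+1}\ge0$ is complementary to $y_{k+1}\ge0$. The vectors $p_k=A^{-1}z_k\ge0$ satisfy $p_{k+1}=p_k+c(x_{k+1})/\mu_k$. At a node where $p_{k+1}$ has a positive maximum, $z_{k+1}=Ap_{k+1}$ is positive. There $y_{k+1}=0$, hence $Ay_{k+1}\le0$ and $c(x_{k+1})\le\Gamma$. Thus $\max p_{k+1}\le\max p_k+\Gamma/\mu_k$. Finally, $z_k\le7h^{-2}\max p_k$ at every node. $\square$

A nondegenerate solution with $n_u$ controls has at most $n_u$ active state bounds. For fixed $\mu$, an iterate with so few active bounds and total multiplier mass at least $\alpha$ cannot appear before iteration $\alpha\mu/(7n_u\Gamma h)$. Mesh-dependent iteration counts for a different algorithm, the primal-dual active set method, are studied in [15].

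## 7 Conclusions and future work

At quadratic contact points, and under the assumptions stated above, the rate of both multipliers methods is decided by the modulus of continuity of $t\mapsto\delta_t$ in the dual of the penalty norm. The passage from an error bound to an upper rate follows a known pattern for proximal methods [14]. The contribution of this paper is the form of that bound, the threshold $s=d/2+1$, and the proof that the slow rates are attained. For the elliptic problems of Section 6 they are attained from generic starts in two dimensions and from all $L^2$ starts in three.

We have counted outer iterations only, and a stronger penalty norm may make the subproblems more expensive. We have not proved uniform upper bounds for fully discrete problems. Other open cases are inexact subproblem solutions, the range $d/2<s<(d+1)/2$, contact along curves where the control does not act, and second-order conditions that rely on a curvature term.

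## 8 Appendix

By Assumption 2.3(b), a signed measure $\pi$ supported in $\bigcup_iB_i$ satisfies $\|\pi\|\asymp\sum_i\|\pi|_{B_i}\|_{H^{-s}}$. For $|b|\le1$,

$$\|\delta_{t+b}-\delta_t\|_{H^{-s}}^2\asymp\int_{\mathbb R^d}|\exp(ib\cdot\eta)-1|^2(1+|\eta|^2)^{-s}d\eta .$$

The region $|\eta|\le1/|b|$ contributes an amount comparable to

$$|b|^2\int_0^{1/|b|}R^{d+1}(1+R^2)^{-s}dR\asymp\omega(|b|)^2 .$$

The remaining region contributes $\mathcal O(|b|^{2\theta})=\mathcal O(\omega(|b|)^2)$. This proves (5), and also $n(b)\asymp\omega(|b|)$.

Now let $\theta=1$, and let $\pi$ be a probability measure on $B_i$ with barycenter $\bar t$ and variance $V$. Taylor's formula shows that the Fourier transform of $\pi-\delta_{\bar t}$ is bounded in modulus by $\min\{2,V|\eta|^2/2\}$. Since $2s=d+2$, scaling gives

$$\|\pi-\delta_{\bar t}\|^2\lesssim\int_{\mathbb R^d}\min\{1,V^2|\eta|^4\}\,|\eta|^{-d-2}d\eta\lesssim V.\tag{27}$$
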